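# On the Optimality of Myopic Scheduling for Symmetric Task Queues of Capacity One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $M$ independent, statistically identical nodes, each holding at most one task. In every slot a controller serves $K$ nodes and observes only their queues. Iannello, Simeone and Spagnolini proved that the *myopic policy* (MP), which serves the nodes most likely to hold a task, maximizes the throughput when $M/K$ is an integer and the transition probabilities obey a chain of inequalities. Their proof evaluates round-robin schedules in closed form. We give a short proof that evaluates no schedule. It shows directly from the Bellman equations that raising the belief of a node is worth at least as much when the node is scheduled as when it is not.

The proof holds for all $K\le M$, and so covers the non-integer case that those authors left open. It also replaces their chain of inequalities by two sign conditions and one upper bound, all implied by that chain. Given the sign conditions, the upper bound is necessary if the MP is to be optimal for all system sizes, horizons and initial beliefs.

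## I. Introduction and System Model

Sharing a few servers among many queues whose contents cannot be seen is a restless multi-armed bandit (RMAB) problem, and such problems seldom have explicit solutions. One exception was found by Iannello, Simeone and Spagnolini [1]. In their model, a *centralized controller* (CC) assigns $K$ servers to $K$ of $M$ nodes in each slot, where $1\le K\le M$. Tasks arrive and expire at random, and a scheduled node completes its task if it has one. The CC seeks to maximize the *throughput*, which is the expected number of completed tasks, discounted by a factor $\beta\in[0,1]$ per slot. This paper gives a simpler proof of their main result [1, Theorem 3], under weaker assumptions.

### A. Markov Formulation

Let $Q_i(t)\in\{0,1\}$ be the number of tasks at node $i$ in slot $t$. The initial states are independent. Given the past and the current schedule, the queues make independent transitions. A queue moves from state $x$ to state $y$ with probability (w.p.) $p_{xy}^{(1)}$ if its node is scheduled, and w.p. $p_{xy}^{(0)}$ otherwise. We set

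$$
\delta=p_{11}^{(0)}-p_{01}^{(0)},\qquad \varepsilon=p_{01}^{(1)}-p_{11}^{(1)}.
$$

Thus, holding a task now raises the probability of holding one in the next slot by $\delta$ at an unscheduled node, and lowers it by $\varepsilon$ at a scheduled node.

### B. Related Work and Contributions

Theorem 3 of [1] states that the MP is optimal for every finite horizon, every initial belief and every $\beta\in[0,1]$, provided that

$$
M/K \text{ is an integer}, \tag{1a}
$$

$$
p_{11}^{(1)}\le p_{01}^{(1)}\le p_{01}^{(0)}\le p_{11}^{(0)}. \tag{1b}
$$

The removal of (1a) is posed as an open problem in [1, Sec. I-B].

**Main Contributions:** We prove that the MP is optimal for all $K\le M$ whenever

$$
\delta\ge0,\qquad \varepsilon\ge0,\qquad \beta(\delta+\varepsilon)\le1. \tag{2}
$$

Under (1b), $\delta$ and $\varepsilon$ are the lengths of two non-overlapping subintervals of $[0,1]$. Hence (1b) implies (2) for every $\beta\in[0,1]$, and our result contains [1, Theorem 3]. The whole optimality argument is in Sec. III-B, and consists of one induction and one exchange. Sec. IV shows that, when $\delta,\varepsilon\ge0$, the last inequality in (2) cannot be weakened. We do not revisit the results of [1] on the Whittle index or on larger queues.

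**Related Work:** The proof in [1] adapts a method developed in [2], [3] for arms whose evolution does not depend on the action. It identifies the MP with a round-robin (RR) schedule and reduces optimality to an inequality for swapping adjacent nodes in the RR order. It then computes the RR throughput in closed form, which requires (1a), and checks the inequality in two cases according to where the horizon ends.

The argument closest to ours is that of Blasco and Gündüz [4, Sec. IV], for an energy-harvesting model with arbitrary $K$. They bound the gain in the value of the MP when one belief is raised, and then prove a swap inequality. The pattern of an increment bound followed by an exchange is therefore already present in their work. In their model the belief of a transmitting node is reset to zero, whereas here the new belief depends on the observation. For a single arm with action-dependent transitions, Meshram, Manjunath and Gopalan [5, Lemma 3 and Theorem 2] obtain threshold policies, in certain parameter ranges, by showing that the advantage of activation is monotone in the belief. Our exchange is a many-arm analogue of that comparison.

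The proofs in [1], [3], [4] study the value of a specific policy acting on an ordered list of nodes, so they must track how the list evolves. We bound the slopes of the *optimal* value instead. Such bounds survive the maximum in the Bellman equation, so we never need to know which nodes are scheduled later. This removes the ordered list, the closed form and the case analysis on the horizon.

*Notation:* A function has *slope in* $[\ell,h]$ in a given variable if raising that variable by any $s\ge0$ within its domain, with the other variables fixed, raises the function by at least $\ell s$ and at most $hs$. No differentiability is assumed. If finitely many functions have this property, then so do their weighted averages (with fixed weights) and their maximum.

## II. Problem Formulation

This section recalls the belief formulation used in [1].

### A. Problem Definition

In slot $t$, a *policy* $\pi$ chooses a set $\mathcal U(t)\subseteq\{1,\dots,M\}$ of $K$ nodes on the basis of the history $\mathcal H(t)$ of earlier decisions and observations. The CC then observes $Q_i(t)$ for each $i\in\mathcal U(t)$. The *belief* of node $i$ is

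$$
\omega_i(t)=\Pr[Q_i(t)=1\mid\mathcal H(t)],
$$

and the initial vector $\boldsymbol\omega(1)\in[0,1]^M$ is given. A policy is *optimal* for the horizon $T$ if it maximizes the throughput

$$
J_T(\pi)=\sum_{t=1}^{T}\beta^{t-1}\,\mathrm E^\pi\Big[\sum_{i\in\mathcal U(t)}\omega_i(t)\Big].
$$

### B. Transition Probabilities

Each observation concerns a single queue, so the queues remain independent given the history. If the current belief is $\boldsymbol\omega$ and the set $\mathcal U$ is scheduled, the next belief $\boldsymbol\omega'$ therefore has independent entries, with

$$
\omega_i'=\begin{cases}
p_{11}^{(1)}\ \text{ w.p. }\omega_i,\quad p_{01}^{(1)}\ \text{ w.p. }1-\omega_i, & i\in\mathcal U,\\[3pt]
\tau(\omega_i), & i\notin\mathcal U,
\end{cases} \tag{3}
$$

where $\tau(x)=p_{01}^{(0)}+\delta x$.

### C. Optimality Equations

The Bellman equations [6] are $V_{T+1}=0$ and, for $t=T,\dots,1$,

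$$
V_t(\boldsymbol\omega|\mathcal U)=\sum_{i\in\mathcal U}\omega_i+\beta\,\mathrm E\big[V_{t+1}(\boldsymbol\omega')\big],
\qquad
V_t(\boldsymbol\omega)=\max_{|\mathcal U|=K}V_t(\boldsymbol\omega|\mathcal U), \tag{4}
$$

with $\boldsymbol\omega'$ distributed as in (3). We use two standard facts.

1. A policy that attains the maximum in (4) in every slot is optimal. Indeed, for any policy, telescoping gives
$$
V_1(\boldsymbol\omega(1))-J_T(\pi)=\sum_{t=1}^T\beta^{t-1}\,\mathrm E^\pi\big[V_t(\boldsymbol\omega(t))-V_t(\boldsymbol\omega(t)|\mathcal U(t))\big].
$$
Every term on the right is nonnegative, and all of them vanish for such a policy.

2. Relabeling the nodes in both $\boldsymbol\omega$ and $\mathcal U$ leaves $V_t(\boldsymbol\omega|\mathcal U)$ unchanged, since (3) and (4) treat all nodes alike.

## III. Optimality of the Myopic Policy

By an MP we mean any policy that schedules, in each slot, $K$ nodes with the largest beliefs. Ties may be broken in any way.

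### A. Round-Robin Structure of the Myopic Policy

We first record how the MP operates, by stating [1, Proposition 1] for arbitrary $M$ and $K$. This description is not used in the proof of optimality.

**Proposition 1.** *Assume (1b), and list the nodes in decreasing order of initial belief. In each slot, schedule the first $K$ nodes and then move them to the end of the list, placing those found empty ahead of those found full. This policy is an MP. If (1a) also holds, it cycles through $M/K$ fixed groups of nodes.*

*Proof:* By (1b), $\tau$ is nondecreasing and $\tau(x)\ge p_{01}^{(1)}\ge p_{11}^{(1)}$ for all $x\in[0,1]$. By (3), the list thus stays sorted by belief. Under (1a), each of the $M/K$ initial blocks of $K$ nodes moves through the list as a unit. ∎

### B. Optimality of the Myopic Policy

The following lemma measures what an increase in one belief is worth.

**Lemma 2.** *Let $\delta,\varepsilon\ge0$. For every $t\le T$ and every set $\mathcal U$ of $K$ nodes, the slope of $V_t(\boldsymbol\omega|\mathcal U)$ in $\omega_i$ lies in*

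$$
[1-\beta\varepsilon,\ 1]\quad\text{if } i\in\mathcal U,
\qquad\qquad
[0,\ \beta\delta]\quad\text{if } i\notin\mathcal U. \tag{5}
$$

*Proof:* We use backward induction, with the hypothesis that $V_{t+1}$ has slope in $[0,1]$ in every variable. This holds for $V_{T+1}=0$.

Fix $\mathcal U$, $i$ and the beliefs $\omega_j$ for $j\ne i$, and let

$$
g(x)=\mathrm E\big[V_{t+1}(\omega_1',\dots,\omega_{i-1}',x,\omega_{i+1}',\dots,\omega_M')\big].
$$

The entries $\omega_j'$ with $j\ne i$ are independent of $\omega_i'$, and their law does not involve $\omega_i$. Hence $g$ does not depend on $\omega_i$, and it has slope in $[0,1]$. By (3) and (4), up to an additive term that does not involve $\omega_i$,

$$
V_t(\boldsymbol\omega|\mathcal U)=\begin{cases}
\omega_i+\beta\big[\omega_i\,g(p_{11}^{(1)})+(1-\omega_i)\,g(p_{01}^{(1)})\big], & i\in\mathcal U,\\[3pt]
\beta\,g(p_{01}^{(0)}+\delta\omega_i), & i\notin\mathcal U.
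\end{cases}
$$

The first expression is affine in $\omega_i$ with slope $1-\beta\,[g(p_{01}^{(1)})-g(p_{11}^{(1)})]$, and the difference in brackets lies in $[0,\varepsilon]$. The second expression has slope in $[0,\beta\delta]$. This proves (5) at slot $t$.

Since $\beta,\delta,\varepsilon\le1$, both intervals in (5) lie in $[0,1]$. The maximum $V_t$ of the functions $V_t(\cdot|\mathcal U)$ therefore has slope in $[0,1]$ in every variable, which completes the induction. ∎

**Theorem 3.** *Assume (2), which holds in particular under (1b). Then every MP is optimal, for all $1\le K\le M$, all finite horizons $T$ and all initial beliefs.*

*Proof:* Fix $t$, $\boldsymbol\omega$ and a set $\mathcal U$ of $K$ nodes. Suppose that $i\notin\mathcal U$ and $j\in\mathcal U$ satisfy $s=\omega_i-\omega_j\ge0$, and let $\mathcal U'$ be $\mathcal U$ with $j$ replaced by $i$.

Lower the belief of node $i$ to $\omega_j$. Nodes $i$ and $j$ now have equal beliefs, so $\mathcal U$ and $\mathcal U'$ have equal value by symmetry. Now raise the belief of node $i$ by $s$, back to its original level. By Lemma 2, the value of $\mathcal U'$ grows by at least $(1-\beta\varepsilon)s$, while that of $\mathcal U$ grows by at most $\beta\delta s$. Hence

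$$
V_t(\boldsymbol\omega|\mathcal U')-V_t(\boldsymbol\omega|\mathcal U)\ \ge\ \big(1-\beta(\delta+\varepsilon)\big)\,s\ \ge\ 0. \tag{6}
$$

Let $\mathcal G$ be any set of $K$ nodes with the largest beliefs. Replace the nodes of $\mathcal U\setminus\mathcal G$ by those of $\mathcal G\setminus\mathcal U$, one at a time. Inequality (6) applies to each replacement, so $V_t(\boldsymbol\omega|\mathcal G)\ge V_t(\boldsymbol\omega|\mathcal U)$. Every MP thus attains the maximum in (4) in every slot, and is optimal. ∎

### C. Extension to the Infinite-Horizon Case

The first $T$ decisions of an infinite-horizon MP $\pi^{MP}$ form an MP for the horizon $T$. Under (2), Theorem 3 therefore gives

$$
J_T(\pi^{MP})\ge J_T(\pi)\qquad\text{for all } T \text{ and all } \pi.
$$

For $\beta<1$, letting $T\to\infty$ shows that the MP maximizes the infinite-horizon discounted throughput. If (2) holds with $\beta=1$, as it does under (1b), we may instead divide by $T$. The MP then maximizes the long-run average throughput, whether this is defined by a lower or an upper limit.

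## IV. Necessity of the Condition $\beta(\delta+\varepsilon)\le1$

We now show that the factor in (6) gives the exact boundary for a result that holds for all system sizes.

**Proposition 4.** *Let $\delta,\varepsilon\ge0$ and $\beta(\delta+\varepsilon)>1$. For $M=3$, $K=2$ and $T=2$, there is an initial belief from which no MP is optimal.*

*Proof:* Write $a=p_{11}^{(1)}$. Since $\delta+\varepsilon>1$, we have

$$
\tau(1)-a=\delta+\varepsilon-\big(p_{01}^{(1)}-p_{01}^{(0)}\big)>0.
$$

We can thus choose $y\in[0,1)$ with $\tau(y)\ge a$. Let $\boldsymbol\omega(1)=(1,1,y)$.

An MP first schedules $\{1,2\}$ and reaches the belief $(a,a,\tau(y))$. Its throughput is

$$
2+\beta\,[a+\tau(y)].
$$

Consider instead scheduling $\{1,3\}$ and then $\{2,3\}$. In the second slot, node 2 has belief $\tau(1)=\tau(y)+\delta(1-y)$, and node 3 has expected belief $a+\varepsilon(1-y)$. The throughput is

$$
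1+y+\beta\,[a+\tau(y)+(\delta+\varepsilon)(1-y)].
$$

This exceeds the throughput of the MP by $(1-y)\,[\beta(\delta+\varepsilon)-1]>0$. ∎

## V. Conclusions

For symmetric queues of capacity one with $\delta,\varepsilon\ge0$, a unit of belief is worth at least $1-\beta\varepsilon$ at a scheduled node and at most $\beta\delta$ at an unscheduled one. When $\beta(\delta+\varepsilon)\le1$, it is therefore best to schedule the largest beliefs. This proves the main theorem of [1] without evaluating any policy, and removes its requirement that $M/K$ be an integer. Among the models with $\delta,\varepsilon\ge0$, the same inequality characterizes those in which the MP is optimal for all $M$, $K$, $T$ and initial beliefs.
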